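# Renormalized feedback control for finite-dimensional stochastic Volterra equations: a sharp threshold at order 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confortola and Mastrogiacomo constructed optimal feedbacks for stochastic Volterra equations whose completely monotone kernel $a$ has order $\alpha(a)>1/2$. We study how far this bound can be lowered for equations in $\mathbb R^d$ with nondegenerate additive noise and zero history, under their conditions on the coefficients. When the state has infinite variance, we regularize the kernel and recenter the data by affine counterterms. The renormalized optimal cost is then bounded by a multiple of $\Lambda=\big(\int_1^\infty (s\hat a(s))^{-4}ds\big)^{1/2}$, computed for the regularized kernel. For a class of uniformly convex costs we prove a matching lower bound, which no affine counterterm removes. If $\Lambda(a)<\infty$, the renormalized backward equations converge along subsequences and yield asymptotically optimal feedbacks. The limit always has affine drift and quadratic state cost. For fractional kernels, $\Lambda(a)<\infty$ means $\alpha>1/4$.

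## 1. Introduction

The subject of this paper is the controlled Volterra equation
$$
\frac{d}{dt}\int_0^t a(t-s)u(s)\,ds=f(t,u(t))+r(t,u(t),\gamma(t))+\dot W(t),\qquad t\in[0,T],\tag{1.1}
$$
with the cost
$$
\mathbb J(\gamma)=\mathbb E\int_0^T l(t,u(t),\gamma(t))\,dt+\mathbb E\,\phi(u(T)).\tag{1.2}
$$
The state $u$ and the Wiener process $W$ take values in $\mathbb R^d$. The functions $f$ and $\phi$ are Lipschitz, $r$ is bounded, and $l$ has quadratic growth in the state. By a *kernel* we mean a completely monotone, locally integrable function $a$ with $a(0+)=\infty$.

This is the problem of Confortola and Mastrogiacomo [8] with $H=\mathbb R^d$, an invertible noise coefficient $g$, and zero history. We have replaced $u$ by $g^{-1}u$ and included their operator $A$ in $f$.

Let $\hat a$ be the Laplace transform of $a$, and set
$$
k(s)=\frac1{s\hat a(s)},\qquad \Sigma(a)^2=\int_1^\infty k(s)^2ds,\qquad \Lambda(a)^2=\int_1^\infty k(s)^4ds .
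$$
The feedback synthesis of [8] assumes that
$$
\alpha(a):=\sup\Big\{\rho:\int_1^\infty s^{\rho-1}k(s)\,ds<\infty\Big\}>\frac12 .
$$
This implies $\Sigma(a)<\infty$, which is the condition for the stochastic convolution to have finite variance. The fractional kernel $t^{-\alpha}/\Gamma(1-\alpha)$ has $k(s)=s^{-\alpha}$ and order $\alpha$. The excluded case $\alpha=1/2$ is already a natural one: it describes the boundary temperature of a half-line with a noisy, controlled heat flux.

We ask what remains of the control problem when $\Sigma(a)=\infty$. Approximate $a$ by kernels $a_n$ with $\Sigma(a_n)<\infty$ and $\hat a_n\ge\hat a$. Recenter the data by subtracting a function of time from $f$ and a linear function of the state from $l$. Let $V_n$ be the optimal cost. Let $c_n$ be the expected cost of the uncontrolled equation, with $l$ replaced by $\ell=\inf_\gamma l$. Both numbers may diverge, and the quantity of interest is their difference. Under the hypotheses of Section 2 we prove three results.

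1. **A sharp estimate** (Theorems 5.2 and 7.2). We have $|V_n-c_n|\le C\Lambda(a_n)$. Suppose that $r=\gamma$ ranges over the unit ball and $l=\ell+|\gamma|^2/2$, where $\ell$ has bounded Hessian and is uniformly convex in one direction. Then
$$c_n-V_n\ge c\,\Lambda(a_n)-C,$$
whatever affine counterterms are used.

2. **A limit problem when $\Lambda(a)<\infty$** (Theorems 5.3 and 6.1). Along subsequences, $V_n-c_n$ converges, and so does the process $Z_n$ that determines the optimal feedback. The limit gives asymptotically optimal feedbacks. It sees only an affine drift, a quadratic state cost, a linear terminal cost and an averaged Hamiltonian, even if the data are allowed to depend on $n$.

3. **Failure of this linearization at order $1/4$** (Proposition 7.4). We give a scalar example whose averaged state cost is zero. For fractional kernels of order $\alpha\le1/2$, with an explicit regularization, its gain $c_n-V_n$ tends to zero if and only if $\alpha>1/4$.

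Since $k$ is decreasing, $\Lambda(a)$ is finite if $\alpha(a)>1/4$ and infinite if $\alpha(a)<1/4$. For a fractional kernel regularized at time scale $1/n$, and the centered convex problems in item 1, the outcome is as follows.

| Order | Gain $c_n-V_n$ |
|---|---|
| $1/4<\alpha\le1/2$ | bounded |
| $\alpha=1/4$ | $\asymp\sqrt{\log n}$ |
| $0<\alpha<1/4$ | $\asymp n^{1/2-2\alpha}$ |

The lower bounds apply to problems in the class of [8], so they also limit any extension in Hilbert space. The positive results are proved only in the finite-dimensional, nondegenerate setting above.

The earlier feedback theory concerns states of finite variance. This is the case in [6, 8], in the linear-quadratic theory of Abi Jaber, Miller and Pham [2], and in the smoothing approach of Bolli and de Feo [5]. Fontana [11] obtains the backward equation and the optimal control for general square-integrable kernels, which here means $\Sigma(a)<\infty$. Merely integrable kernels occur in the investment problem of [1], where the variance has affine dynamics and enters through its time integral.

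Several of our ideas come from singular stochastic equations. The disappearance of a nonlinearity under a noise of diverging variance is the triviality phenomenon of [3]. Its replacement by Gaussian averages is familiar from weak universality [14], and renormalized control problems are used in [4]. The number $1/4$ is the classical threshold for the Wick square of a Gaussian field with covariance $|t|^{2\alpha-1}$; see [10]. To our knowledge, the estimates and the limit for (1.1)–(1.2) are new.

The main difficulty is that $\nabla\ell(u)$ is as large as the diverging standard deviation of $u$, while $\nabla\ell$ and $\nabla f$ have no prescribed modulus of continuity. Moreover, $u$ is not Gaussian. We isolate one Gaussian vector in the noise and change variables in that vector alone, as in the stratification method of [9]. This gives the key estimate, Proposition 4.3.

Section 2 lists the assumptions and Section 3 contains the kernel estimates. The forward and backward equations are studied in Sections 4 and 5. Section 6 constructs the feedback, and Section 7 proves the lower bounds.

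## 2. Notations and main assumptions

We write $(\mathcal F_t)$ for the augmented filtration of $W$, $\mathbb E_t$ for conditional expectation given $\mathcal F_t$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Matrices carry the operator norm, and $*$ is convolution on the half-line. The space
$$\mathbb L=L^1(0,T;L^2(\Omega))$$
consists of measurable processes, not necessarily adapted. For the Malliavin derivative $D$ and the Clark–Ocone formula we refer to [16]. Positive constants $c,C$ never depend on $n$ or on time variables.

Every kernel $a$ has a locally integrable, completely monotone *resolvent*, whose convolution with $a$ equals $1$ [13, Chapter 5, Theorem 5.4]. The Laplace transform of the resolvent is $k$. The following assumption is in force throughout.

**Hypothesis 2.1.** The kernels $a$ and $a_n$ satisfy $\Sigma(a)=\infty$ and $\Sigma(a_n)<\infty$. For every $s\ge1$ we have $\hat a_n(s)\ge\hat a(s)$ and $\hat a_n(s)\to\hat a(s)$.

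One can always take $a_n=a+n^{-1}t^{-3/4}$, for which $\alpha(a_n)>1/2$.

Denote by $K_n$ and $\bar K$ the resolvents of $a_n$ and $a$, and by $k_n$ and $k$ their Laplace transforms. Put
$$
\Lambda_n=\Lambda(a_n),\qquad \sigma_n(\tau)^2=\int_0^\tau K_n(s)^2ds,\qquad \sigma_n=\sigma_n(T).
$$
Lemma 3.1 shows that $\sigma_n$ is finite and tends to infinity, so we assume $\sigma_n\ge1$. For a function $\rho$ on $\mathbb R^d$ and a standard Gaussian vector $N$, set
$$
\langle\rho\rangle_n=\mathbb E\rho(\sigma_nN),\qquad \langle\rho\rangle_n'=\sigma_n^{-1}\mathbb E\big[\rho(\sigma_nN)N^\top\big].
$$
Other arguments of $\rho$ are held fixed. For Lipschitz $\rho$ we have $\langle\rho\rangle'_n=\langle\nabla\rho\rangle_n$.

The control set $\mathcal U$ is a Borel subset of a separable Hilbert space. The data $f_n,r_n,l_n,\phi_n$ are Borel functions that may depend on $n$. Define
$$
\psi_n(t,x,z)=\inf_{\gamma\in\mathcal U}\{l_n(t,x,\gamma)+z\cdot r_n(t,x,\gamma)\},
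$$
$$
\ell_n(t,x)=\psi_n(t,x,0),\qquad \theta_n=\psi_n-\ell_n .
$$

**Hypothesis 2.2.** There is $L\ge1$ such that the following hold for every $n$.

1. The functions $f_n,\phi_n,\ell_n$ are $C^1$ in $x$, and $|\nabla f_n|,\ |\nabla\phi_n|,\ |r_n|\le L$.
2. For some constant $C_n$, we have $|f_n(t,0)|\le C_n$, $|l_n|\le C_n(1+|x|^2)$ and $|\nabla\ell_n|\le C_n(1+|x|)$.
3. The infimum defining $\psi_n$ is attained at a Borel function $\mu_n(t,x,z)$.

In particular, $\theta_n$ is concave and $L$-Lipschitz in $z$, and vanishes at $z=0$.

**Hypothesis 2.3.** For all $n,t,x$,
$$
|\nabla\ell_n(t,x)|\le L(\sigma_n+|x|),\qquad |\langle f_n\rangle_n(t)|+|\langle\nabla\ell_n\rangle_n(t)|\le L .
$$

**Remark 2.4.** Let $f,r,l,\phi$ satisfy the assumptions of [8], including differentiability of the Hamiltonian and existence of a Borel minimizer. Then Hypotheses 2.2 and 2.3 hold for $r$, $\phi$ and the recentered data
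$$
f_n=f-\langle f\rangle_n,\qquad l_n=l-\langle\nabla\ell\rangle_n\cdot x .
$$
The counterterms vanish if $f$ is odd and $\ell$ is even in $x$.

**Hypothesis 2.5.** We have $\langle\nabla\phi_n\rangle_n\to p$. Moreover, weakly* in $L^\infty(0,T)$ and for every $z$,
$$
\langle f_n\rangle_n\to b_0,\quad \langle f_n\rangle_n'\to b_1,\quad \langle\nabla\ell_n\rangle_n\to q_0,\quad \langle\nabla\ell_n\rangle_n'\to q_1,\quad \langle\theta_n\rangle_n(\cdot,z)\to\bar\theta(\cdot,z).
$$

**Remark 2.6.** Under Hypotheses 2.2 and 2.3 these averages are bounded. A diagonal argument over rational $z$ shows that every subsequence has a further subsequence satisfying Hypothesis 2.5. We may take $\bar\theta$ concave and $L$-Lipschitz in $z$, with $\bar\theta(t,0)=0$.

In the situation of Remark 2.4, suppose that $f(t,\sigma x)/\sigma$, $\ell(t,\sigma x)/\sigma^2$, $\phi(\sigma x)/\sigma$ and $\theta(t,\sigma x,z)$ converge for a.e. $x$ as $\sigma\to\infty$. Gaussian integration by parts and dominated convergence then give Hypothesis 2.5 for the whole sequence, with limits independent of $(a_n)$.

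As in [8], we use the weak formulation. An *admissible system* is a filtered probability space carrying a Wiener process $\hat W$ and progressive processes $\gamma,u$. The paths of $u$ are square integrable and, almost surely for each $t$,
$$
u(t)=\int_0^tK_n(t-s)\big[(f_n(s,u(s))+r_n(s,u(s),\gamma(s)))\,ds+d\hat W(s)\big].
$$
Its cost is denoted by $\mathbb J_n(\gamma)$, and $V_n$ is the infimum over admissible systems.

## 3. The analytical setting

Since $s\hat a(s)\to a(0+)=\infty$, we have $k(s)\to0$ as $s\to\infty$. Fix $\lambda\ge1$ with $2Lk(\lambda)\le1$, and define
$$
\mathcal R_n=\sum_{j\ge1}L^jK_n^{*j},\qquad M_n=\mathcal R_n*K_n,\qquad m_n=1+\|M_n\|_{L^2(0,T)},
$$
$$
\Gamma_n(\tau)=\int_0^\infty e^{-\lambda(2s+\tau)}K_n(s)K_n(s+\tau)\,ds,\qquad \tau>0 .
$$
The choice of $\lambda$ gives $\int_0^\infty e^{-\lambda t}\mathcal R_n(t)\,dt\le1$.

**Lemma 3.1.**

1. We have $K_n\to\bar K$ pointwise and in $L^1(0,T)$, and $\Lambda_n\to\Lambda(a)\in(0,\infty]$. For each $\tau>0$, $\sigma_n(\tau)$ is finite and tends to infinity.
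2. We have $m_n\le C\min(\Lambda_n,\sigma_n)$ and $c\Lambda_n\le\|\Gamma_n\|_{L^2(0,\infty)}\le C\Lambda_n$.
3. If $\Lambda(a)<\infty$, then $M_n$ and $\Gamma_n$ converge in $L^2(0,T)$.

*Proof.* By Bernstein's theorem, $\hat K_n(z)=\int(y+z)^{-1}\nu_n(dy)$ for a positive measure $\nu_n$ on $[0,\infty)$. For $z$ in the first quadrant,
$$
\frac1{|y+z|}\le\frac{\sqrt2}{y+|z|},\qquad (\operatorname{Re}-\operatorname{Im})\frac1{y+z}\ge\frac1{y+|z|}.
$$
Thus $|\hat K_n(z)|\asymp k_n(|z|)$ in the right half-plane. Since $k_n(s)$ decreases and $sk_n(s)$ increases, it follows that
$$
c\,k_n(1+|\xi|)\le|\hat K_n(\lambda+i\xi)|\le C\,k_n(1+|\xi|).\tag{3.1}
$$
The same holds for $\bar K$ and $k$. By Plancherel's theorem and monotonicity, $K_n\in L^2(0,\tau)$ and $\bar K\notin L^2(0,\tau)$.

The continuity theorem for Laplace transforms gives $\int_0^tK_n\to\int_0^t\bar K$. These primitives are concave, so $K_n\to\bar K$ pointwise. Scheffé's lemma gives convergence in $L^1(e^{-\lambda t}dt)$. Fatou's lemma and $k_n\le k$ complete the proof of point 1.

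On the line $\operatorname{Re}z=\lambda$,
$$
\hat M_n=\frac{L\hat K_n^2}{1-L\hat K_n},\qquad |\hat M_n|\le2L|\hat K_n|^2 .\tag{3.2}
$$
The even extension of $\Gamma_n$ has Fourier transform $|\hat K_n(\lambda+i\xi)|^2$. Together with (3.1) and $\Lambda_n\ge c$, this proves the bounds involving $\Lambda_n$. Young's inequality gives $m_n\le C\sigma_n$.

Both transforms converge pointwise and are dominated by $Ck(1+|\xi|)^2$. This function is square integrable when $\Lambda(a)<\infty$, which proves point 3. ∎

The errors in the next section are measured by
$$
v_n(\tau)=\sigma_n^2-\sigma_n(\tau)^2,\qquad \kappa_n=\sup_{0<\tau\le T}\frac1{\sigma_n(\tau)}\int_0^\tau K_nM_n,
$$
$$
\varepsilon_n(\tau)=\frac{\kappa_n\sigma_n}{\sigma_n(\tau)}+\frac{v_n(\tau)+m_n^2}{\sigma_n},\qquad \delta_n=\int_0^TK_n\varepsilon_n .
$$
In estimates for fixed $n$ we often drop the index, so that $K$ means $K_n$ and $\sigma$ means $\sigma_n$.

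**Lemma 3.2.** We have $\kappa_n\le m_n$, $\int_0^TK_nv_n\le\kappa_n\sigma_n$ and $\delta_n\le C\Lambda_n$. If $\Lambda(a)<\infty$, then $\delta_n\to0$, and $\varepsilon_n(\tau)\to0$ for every $\tau>0$.

*Proof.* The first bound is the Cauchy–Schwarz inequality. Since $K$ decreases, $K(s)\int_0^sK\le(K*K)(s)\le M(s)$. Therefore
$$
\int_0^TKv=\int_0^TK(s)^2\Big(\int_0^sK\Big)ds\le\int_0^TKM\le\kappa\sigma .
$$

Choose $\tau_*$ with $\sigma(\tau_*)^2=\sigma^2/2$, and let $I=\int_0^TK\le C$. Then
$$
\tfrac12\sigma^2\tau_*=\tau_*\int_{\tau_*}^TK^2\le\tau_*K(\tau_*)I\le I^2 .
$$
Use $\sigma(\tau)\ge\sqrt\tau K(\tau)$ for $\tau<\tau_*$, and $\sigma(\tau)\ge\sigma/\sqrt2$ otherwise. This gives
$$
\int_0^T\frac{\sigma K(\tau)}{\sigma(\tau)}\,d\tau\le2\sigma\sqrt{\tau_*}+\sqrt2I\le C .
$$
Consequently
$$
\delta_n\le C(\kappa_n+m_n^2/\sigma_n)\le Cm_n\le C\Lambda_n.\tag{3.3}
$$

Now let $\Lambda(a)<\infty$. For $0<h<T$, splitting the integral at $h$ gives
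$$
\kappa_n\le\|M_n\|_{L^2(0,h)}+\frac{K_n(h)\|M_n\|_{L^1(0,T)}}{\sigma_n(h)} .
$$
Let $n\to\infty$ and then $h\to0$. By Lemma 3.1, $\kappa_n\to0$. The remaining claims follow from (3.3), since $m_n$ and, for fixed $\tau$, $v_n(\tau)$ are bounded. ∎

## 4. The forward equation

Assume Hypothesis 2.2. The uncontrolled state is $u_n=X_n+w_n$, where
$$
X_n(s)=\int_0^sK_n(s-t)\,dW(t),\qquad w_n=K_n*f_n(\cdot,X_n+w_n).
$$

### 4.1. Regularity in the sense of Malliavin

For $x\in L^2(0,T;\mathbb R^d)$, the map $w\mapsto K*f(\cdot,x+w)$ is a contraction for the norm $\|e^{-\lambda\cdot}w\|_{L^2}$. Its fixed point $\Phi(x)$ is continuous in time because $K\in L^2$. Thus $w=\Phi(X)$. Iterating the Lipschitz bound gives $|\Phi(x)-\Phi(x')|\le\mathcal R*|x-x'|$. In particular,
$$
|\Phi(x+K*e)-\Phi(x)|\le M*|e|,\qquad e\in L^2(0,T;\mathbb R^d).\tag{4.1}
$$

**Proposition 4.1.** The variables $u_n(s)$ are Malliavin differentiable and, for $t<s$,
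$$
D_tu_n(s)=K_n(s-t)I+\int_t^sK_n(s-t')\nabla f_n(t',u_n(t'))D_tu_n(t')\,dt',\tag{4.2}
$$
$$
|D_tw_n(s)|\le M_n(s-t).\tag{4.3}
$$
Under Hypothesis 2.3, $\sup_s\|w_n(s)\|_4\le Cm_n$.

*Proof.* By the chain rule and induction, the Picard iterates for $w$, started from zero, satisfy (4.3). They converge in $L^2(\Omega)$, so $w(s)$ is differentiable and satisfies (4.3). Differentiating the equation gives (4.2). We use the version of $D_tu(s)$ given by the Neumann series of (4.2).

The Clark–Ocone formula and the Burkholder inequality give $\|w(s)-\mathbb Ew(s)\|_4\le Cm$. The vector $X(s)$ has the law of $\sigma(s)N$, and $\sigma-\sigma(s)\le v(s)/\sigma$. Hypothesis 2.3 therefore yields
$$
|\mathbb Ef(s,u(s))|\le Cm+Cv(s)/\sigma+L|\mathbb Ew(s)| .
$$
Both $K$ and $v$ decrease, so the rearrangement inequality gives $(K*v)(s)\le\int_0^sKv\le m\sigma$. Hence $|\mathbb Ew|\le Cm+LK*|\mathbb Ew|$, and iteration gives $|\mathbb Ew|\le Cm$. ∎

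### 4.2. Conditional linearization

Hypothesis 2.3 is assumed from here to the end of Section 6.

**Lemma 4.2.** Let $\varphi$ be Borel on $\mathbb R^d$ with $|\varphi(x)|\le1+|x|$. The following hold with constants depending only on $d$.

1. If $\chi:\mathbb R^d\to\mathbb R^d$ is $\delta$-Lipschitz and $\chi(0)=0$, then $|\mathbb E\varphi(N+\chi(N))-\mathbb E\varphi(N)|\le C\delta$.
2. If $\mathbb E\varphi(N)=0$ and $\mathbb E[\varphi(N)N^\top]=0$, then
$$|\mathbb E\varphi(y+\varsigma N)|\le C(1-\varsigma^2+|y|^2),\qquad 0<\varsigma\le1,\ y\in\mathbb R^d .$$

*Proof.* For $\delta>1/2$, point 1 follows from the growth bound. For $\delta\le1/2$, the map $\Psi(x)=x+\chi(x)$ is a bi-Lipschitz bijection. Let $\mathfrak n$ be the standard Gaussian density. Changing variables in $\mathbb E\varphi(N)$, we write the difference as
$$
\int\varphi(\Psi(x))\big[\mathfrak n(x)-\mathfrak n(\Psi(x))\,|\det\nabla\Psi(x)|\big]dx .
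$$
Since $|\chi(x)|\le\delta|x|$, the bracket is bounded by $C\delta(1+|x|^2)e^{-|x|^2/8}$. This proves point 1.

For point 2, the function $(\varsigma,y)\mapsto\mathbb E\varphi(y+\varsigma N)$ has bounded first and second derivatives on $\{1/2\le\varsigma\le1,\ |y|\le1\}$. It vanishes at $(1,0)$ together with its gradient in $y$. Taylor's formula gives the claim on this set. Outside it, the bound $C(1+|y|)$ suffices. ∎

**Proposition 4.3.** Let $\rho$ be Borel with $|\rho(x)|\le\sigma_n+|x|$. For $0\le t<s\le T$,
$$
\big\|\mathbb E_t\big[\rho(u_n(s))-\langle\rho\rangle_n-\langle\rho\rangle_n'\,u_n(s)\big]\big\|_2\le C\varepsilon_n(s-t).
$$

*Proof.* We have $|\langle\rho\rangle|\le C\sigma$ and $|\langle\rho\rangle'|\le C$. After subtracting the affine part and dividing by a constant, we may assume that both averages vanish.

Put $\tau=s-t$ and
$$
e=\frac{K(s-\cdot)\mathbf 1_{(t,s)}}{\sigma(\tau)},\qquad N=\int_t^se\,dW,\qquad X^\circ=X-(K*e)N .
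$$
The vector $N$ is standard Gaussian. It is uncorrelated with $X^\circ$ and with $W|_{[0,t]}$, hence independent of the $\sigma$-field $\mathcal G$ that they generate.

Consider the $\mathcal G$-measurable random map
$$
\omega(x)=\Phi\big(X^\circ+(K*e)x\big)(s),\qquad x\in\mathbb R^d.
$$
We have $w(s)=\omega(N)$. By (4.1), the Lipschitz constant of $\omega$ is at most
$$
(M*e)(s)=\frac1{\sigma(\tau)}\int_0^\tau MK\le\kappa .
$$
Since $(K*e)(s)=\sigma(\tau)$, we can write
$$
u(s)=y+\sigma(\tau)\big(N+\chi(N)\big),\qquad y=X^\circ(s)+\omega(0),\qquad \chi=\frac{\omega-\omega(0)}{\sigma(\tau)} .
$$
Each coordinate of $X^\circ(s)=\int_0^tK(s-t')\,dW(t')$ has variance at most $v(\tau)$. Also $|\omega(0)|\le|w(s)|+\kappa|N|$. Thus
$$
\|y\|_4\le C\big(v(\tau)^{1/2}+m\big)\le C\sigma.\tag{4.4}
$$

Condition on $\mathcal G$. Apply Lemma 4.2(1) to $x\mapsto\rho(y+\sigma(\tau)x)/(\sigma+|y|)$, and Lemma 4.2(2) to $x\mapsto\rho(\sigma x)/\sigma$. We obtain
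$$
\big|\mathbb E[\rho(u(s))\mid\mathcal G]\big|\le C(\sigma+|y|)\frac{\kappa}{\sigma(\tau)}+C\,\frac{v(\tau)+|y|^2}{\sigma}.
$$
Take $L^2$ norms and use (4.4). ∎

### 4.3. Passage to the limit

We say that uniformly bounded processes $h_n$ *average to* a bounded deterministic function $h$ if
$$
\int_0^T(h_n-h)\,\eta\,dt\to0\quad\text{in }L^2(\Omega)\qquad\text{for every }\eta\in\mathbb L .
$$
By density it suffices to check this for $\eta=\mathbf 1_I\zeta$, with $I$ an interval and $\zeta$ a bounded random variable, and hence for $\eta=\mathbf 1_I$. In particular, deterministic functions average to their weak* limit.

**Corollary 4.4.** Let $\Lambda(a)<\infty$, and let $\varphi_n(s,x)$ be uniformly bounded Borel functions. For $t<s$,
$$
\|\mathbb E_t\varphi_n(s,u_n(s))-\langle\varphi_n\rangle_n(s)\|_2\to0.\tag{4.5}
$$
If $\langle\varphi_n\rangle_n\to h$ weakly*, then $\varphi_n(\cdot,u_n)$ averages to $h$.

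*Proof.* Apply Proposition 4.3 to a constant multiple of $\sigma_n\varphi_n(s,\cdot)$. The norm in (4.5) is at most
$$
C\sigma_n^{-1}\big(\varepsilon_n(s-t)+v_n(s-t)^{1/2}+m_n\big),
$$
which tends to zero. The second moment of $\int_I(\varphi_n(s,u_n(s))-\langle\varphi_n\rangle_n(s))\,ds$ is at most $C$ times the integral of that norm over $t<s$. It tends to zero by dominated convergence. ∎

**Lemma 4.5.** For uniformly bounded matrix processes $h_n$, define operators on $\mathbb L$ by
$$
\mathcal A_ny=K_n*(h_ny),\qquad (\mathcal B_ny)(t)=\mathbb E_t\int_t^TK_n(s-t)h_n(s)y(s)\,ds .
$$

1. If $|h_n|\le L$, then $I-\mathcal A_n$ and $I-\mathcal B_n$ have uniformly bounded inverses.
2. If $h_n$ averages to $h$, then $\mathcal A_n$ and $\mathcal B_n$ converge strongly to the operators built from $\bar K$ and $h$. If also $|h_n|\le L$, the inverses in point 1 converge strongly.

*Proof.* Put the weight $e^{-\lambda t}$, respectively $e^{\lambda t}$, in the norm of $\mathbb L$. In point 1 the operators then have norm at most $Lk_n(\lambda)\le1/2$.

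For point 2, let $K'=\min(\bar K,j)$. Replacing $K_n$ by $K'$ changes the operators by at most $C\|K_n-K'\|_{L^1(0,T)}$ in norm. This is small for large $j$ and $n$, and the same applies to $\bar K$. For the bounded function $K'$, convergence in $L^2(\Omega)$ at each $t$ follows from the definition of averaging. It is dominated by $Cj\|y\|_{\mathbb L}$. The inverses converge by their Neumann series. ∎

When $\Lambda(a)<\infty$ and Hypothesis 2.5 holds, let $R$ solve
$$
R(s,t)=\bar K(s-t)I+\int_t^s\bar K(s-t')\,b_1(t')R(t',t)\,dt' .
$$

**Proposition 4.6.** If $\Lambda(a)<\infty$ and Hypothesis 2.5 holds, then $w_n$ converges in $L^2(\Omega\times(0,T))$ to the Gaussian process
$$
\bar w(s)=\int_0^sR(s,t)b_0(t)\,dt+\int_0^s\big(R(s,t)-\bar K(s-t)I\big)\,dW(t).
$$

*Proof.* By Corollary 4.4, $\nabla f_n(\cdot,u_n)$ averages to $b_1$. Apply Lemma 4.5 to (4.2) for each fixed $t$. It follows that $D_tw_n(s)\to R(s,t)-\bar K(s-t)I$ in measure on $\Omega\times\{t<s\}$. The squares are uniformly integrable by (4.3) and Lemma 3.1(3), so the convergence holds in $L^2$. The Clark–Ocone formula identifies the limit of $w_n-\mathbb Ew_n$.

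Hypothesis 2.3 implies $|f_n(s,x)|\le C(\sigma_n+|x|)$. Proposition 4.3 with $t=0$ gives
$$
\mathbb Ew_n=K_n*\big(\langle f_n\rangle_n+\langle f_n\rangle'_n\,\mathbb Ew_n+o_n\big),\qquad |o_n|\le C\varepsilon_n .
$$
Here $\int_0^T\varepsilon_n\le\delta_n/K_n(T)\to0$. By Lemma 4.5, $\mathbb Ew_n$ converges in $L^1$ to the solution of $y=\bar K*(b_0+b_1y)$, which is $\mathbb E\bar w$. The means are uniformly bounded, so they also converge in $L^2$. ∎

## 5. The backward stochastic differential equation

We use the following facts from [7, Proposition 3.2 and Theorem 4.2]. Suppose that $\zeta\in L^2(\mathcal F_T)$, that $G(s,z)$ is progressive and $L$-Lipschitz in $z$, and that $G(\cdot,0)\in\mathbb L$. Then
$$y(t)=\zeta+\int_t^TG(s,z(s))\,ds-\int_t^Tz\cdot dW$$
has a unique solution with $\mathbb E\sup|y|^2+\mathbb E\int_0^T|z|^2<\infty$, and
$$
|y(0)|+\|z\|_{L^2(\Omega\times(0,T))}\le C\big(\|\zeta\|_2+\|G(\cdot,0)\|_{\mathbb L}\big).\tag{5.1}
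$$

Let $(Y_n,Z_n)$ solve
$$
Y_n(t)=\phi_n(u_n(T))+\int_t^T\psi_n(s,u_n(s),Z_n(s))\,ds-\int_t^TZ_n\cdot dW .
$$
We recall its connection with the control problem; see [8, 11, 12]. In any admissible system, $W=\hat W+\int r_n\,dt$ is a Wiener process under an equivalent measure. The state is the uncontrolled solution driven by $W$. The density of the original measure has $L^2$ norm at most $e^{L^2T/2}$, so $\int Z_n\cdot d\hat W$ is a true martingale under the original measure. Its expectation $\hat{\mathbb E}$ therefore satisfies the fundamental relation
$$
\mathbb J_n(\gamma)=Y_n(0)+\hat{\mathbb E}\int_0^T\big[l_n(t,u_n,\gamma)+Z_n\cdot r_n(t,u_n,\gamma)-\psi_n(t,u_n,Z_n)\big]dt.\tag{5.2}
$$
Conversely, by Girsanov's theorem each $(\mathcal F_t)$-progressive $\gamma$ defines an admissible system. The choice $\gamma=\mu_n(t,u_n,Z_n)$ shows that $V_n=Y_n(0)$.

To separate the divergent part of the cost, put
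$$
F_n=\int_0^T\ell_n(s,u_n(s))\,ds+\phi_n(u_n(T)),\qquad c_n=\mathbb EF_n,\qquad P_n(t)=\mathbb E_tD_tF_n .
$$
By the Clark–Ocone formula, $\tilde Y_n(t)=Y_n(t)+\int_0^t\ell_n(s,u_n(s))\,ds-\mathbb E_tF_n$ satisfies
$$
\tilde Y_n(t)=\int_t^T\theta_n(s,u_n,Z_n)\,ds-\int_t^T(Z_n-P_n)\cdot dW,\qquad \tilde Y_n(0)=V_n-c_n.\tag{5.3}
$$

**Proposition 5.1.** We have $\|P_n\|_{\mathbb L}\le C\Lambda_n$. If $\Lambda(a)<\infty$ and Hypothesis 2.5 holds, then $P_n$ converges in $\mathbb L$ to the solution of
$$
\bar P(t)=\bar K(T-t)p+\int_0^t\bar G(t,t')\,dW(t')+\mathbb E_t\int_t^T\bar K(s-t)\big(q_0+q_1\bar w+b_1^\top\bar P\big)(s)\,ds,\tag{5.4}
$$
where $\bar G(t,t')=\int_t^T\bar K(s-t)\bar K(s-t')q_1(s)\,ds$.

*Proof.* Summing the Neumann series of (4.2) from the other end gives
$$
D_tu(s)=K(s-t)I+\int_t^sD_{t'}u(s)\,\nabla f(t',u(t'))K(t'-t)\,dt' .
$$
Insert this in the chain rule for $D_tF_n$ and take conditional expectations:
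$$
P_n(t)=K_n(T-t)\mathbb E_t\nabla\phi_n(u_n(T))+\Theta_n(t)+\mathbb E_t\int_t^TK_n(s-t)\nabla f_n(s,u_n(s))^\top P_n(s)\,ds,\tag{5.5}
$$
where
$$
\Theta_n(t)=\int_t^TK_n(s-t)\,\mathbb E_t\nabla\ell_n(s,u_n(s))\,ds.\tag{5.6}
$$

Apply Proposition 4.3 to $\nabla\ell_n(s,\cdot)/L$, and then the stochastic Fubini theorem. Up to an error of $L^2(\Omega)$ norm at most $C\delta_n$, $\Theta_n(t)$ equals
$$
\int_0^tG_n(t,t')\,dW(t')+\mathbb E_t\int_t^TK_n(s-t)\big(\langle\nabla\ell_n\rangle_n+\langle\nabla\ell_n\rangle_n'w_n\big)(s)\,ds.\tag{5.7}
$$
Here
$$
G_n(t,t')=\int_t^TK_n(s-t)K_n(s-t')\langle\nabla\ell_n\rangle'_n(s)\,ds,\qquad |G_n(t,t')|\le C\Gamma_n(t-t').
$$
Lemmas 3.1 and 3.2 and Proposition 4.1 give $\|\Theta_n(t)\|_2\le C\Lambda_n$. The first term in (5.5) is bounded in $\mathbb L$. Lemma 4.5(1) now proves the estimate on $P_n$.

We turn to convergence. For $t'<t$, the product $K_n(\cdot-t)K_n(\cdot-t')$ converges in $L^1(t,T)$. Hence $G_n\to\bar G$ pointwise. Since $\Gamma_n$ converges in $L^2$, we also have $G_n\to\bar G$ in $L^2(\{t'<t\})$. The second term of (5.7) converges in $\mathbb L$ by Proposition 4.6 and Lemma 4.5, and $\delta_n\to0$.

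By (4.5) and Lemma 3.1(1), the first term of (5.5) converges in $\mathbb L$ to $\bar K(T-\cdot)p$. A last application of Lemma 4.5 gives (5.4). ∎

**Theorem 5.2.** Under Hypotheses 2.1–2.3,
$$
|V_n-c_n|+\|Z_n\|_{\mathbb L}\le C\Lambda(a_n).
$$

*Proof.* Regard (5.3) as an equation for $(\tilde Y_n,Z_n-P_n)$. Its generator at zero is bounded by $L|P_n|$. Apply (5.1) and Proposition 5.1. ∎

**Theorem 5.3.** Assume Hypotheses 2.1–2.3 and 2.5, and let $\Lambda(a)<\infty$. The equation
$$
\bar Y(t)=\int_t^T\bar\theta(s,\bar Z(s))\,ds-\int_t^T(\bar Z-\bar P)\cdot dW\tag{5.8}
$$
has a unique solution with $\mathbb E\sup|\bar Y|^2+\mathbb E\int_0^T|\bar Z-\bar P|^2<\infty$. Moreover,
$$
V_n-c_n\to\bar Y(0),\qquad Z_n\to\bar Z\quad\text{in }\mathbb L .
$$

*Proof.* Existence and uniqueness follow from $\bar P\in\mathbb L$. As in the stability argument of Hu and Peng [15], we move the oscillating part of the generator into the terminal value. Set
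$$
A_n(t)=\int_0^t\big[\theta_n(s,u_n,\bar Z)-\bar\theta(s,\bar Z)\big]ds .
$$

*First step: $A_n(T)\to0$ in $L^2(\Omega)$.* Approximate $\bar Z$ in $\mathbb L$ by a process $Z'$ with finitely many values $z_j$. This changes $A_n(T)$ by at most $2L\|\bar Z-Z'\|_{\mathbb L}$ in norm. By Corollary 4.4, $\theta_n(\cdot,u_n,z_j)$ averages to $\bar\theta(\cdot,z_j)$. Testing against $\mathbf 1_{\{Z'=z_j\}}$ and summing over $j$ proves the claim.

*Second step.* Put $y=\tilde Y_n-\bar Y+A_n$ and $z=(Z_n-P_n)-(\bar Z-\bar P)$. Then
$$
y(t)=A_n(T)+\int_t^T\big[\theta_n(s,u_n,\bar Z+P_n-\bar P+z)-\theta_n(s,u_n,\bar Z)\big]ds-\int_t^Tz\cdot dW .
$$
By (5.1), $|y(0)|+\|z\|_{\mathbb L}\le C(\|A_n(T)\|_2+\|P_n-\bar P\|_{\mathbb L})$. The right side tends to zero. ∎

**Remark 5.4.** The limit depends on the data only through the averages in Hypothesis 2.5. The matrix $q_1$ is symmetric, being a limit of Hessians of Gaussian convolutions. The same averages are produced by
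$$
f=b_0+b_1x,\qquad \phi=p\cdot x,\qquad \psi=q_0\cdot x+\tfrac12\,x\cdot q_1x+\bar\theta(t,z).
$$
Thus no choice of data satisfying Hypotheses 2.2 and 2.3 retains any other dependence on the state in the limit.

## 6. Synthesis of asymptotically optimal controls

Convolving the forward equation with $a_n$ gives
$$W(t)=(a_n*u_n)(t)-\int_0^tf_n(s,u_n(s))\,ds.$$
Hence $\bar Z$, which is a fixed nonanticipative functional of $W$, can be computed from the observed trajectory.

**Theorem 6.1.** Under the assumptions of Theorem 5.3, the feedback
$$\gamma_n(t)=\mu_n\big(t,u_n(t),\bar Z(t)\big)$$
defines an admissible system, and
$$
0\le\mathbb J_n(\gamma_n)-V_n\le C\|Z_n-\bar Z\|_{\mathbb L}\longrightarrow0 .
$$

*Proof.* Girsanov's theorem provides a weak solution of the closed loop equation. Since $\gamma_n$ minimizes the Hamiltonian at $\bar Z$, the integrand in (5.2) equals
$$
\psi_n(t,u_n,\bar Z)-\psi_n(t,u_n,Z_n)+(Z_n-\bar Z)\cdot r_n(t,u_n,\gamma_n).
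$$
This is at most $2L|Z_n-\bar Z|$. The Cauchy–Schwarz inequality and the bound on the density finish the proof. ∎

**Remark 6.2.** The limit is itself an optimal value. Let $\bar l(t,\beta)=\sup_z\{\bar\theta(t,z)-z\cdot\beta\}$. For progressive $\beta$ with $|\beta|\le L$, let $\mathbb E^\beta$ denote expectation under the measure that gives $W$ the drift $\beta$. By (5.8),
$$
\bar Y(0)=\mathbb E^\beta\int_0^T\big[\bar\theta(t,\bar Z)-(\bar Z-\bar P)\cdot\beta\big]dt\le\mathbb E^\beta\int_0^T\big[\bar l(t,\beta)+\beta\cdot\bar P\big]dt .
$$
Equality holds when $\beta(t)$ is a measurable supergradient of $\bar\theta(t,\cdot)$ at $\bar Z(t)$.

## 7. Lower bounds

In this section Hypotheses 2.1 and 2.2 hold, and
$$
\mathcal U=\{\gamma\in\mathbb R^d:|\gamma|\le1\},\qquad r_n=\gamma,\qquad l_n=\ell_n(t,x)+\tfrac12|\gamma|^2,\tag{7.1}
$$
with $\nabla\ell_n$ $L$-Lipschitz in $x$. Then $c_n=\mathbb J_n(0)$, so $c_n-V_n$ is the gain obtained by controlling the system.

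We do not impose Hypothesis 2.3. The counterterms may therefore have arbitrary size. Write $\Theta_n^1$ for the first coordinate of (5.6).

**Lemma 7.1.** Let $\epsilon_0=(1+e^{\lambda T})^{-1}$. For $0<\epsilon\le\epsilon_0$,
$$
c_n-V_n\ge\epsilon\int_0^T\mathbb E|\Theta_n^1(t)|\,dt-C\epsilon^2-C\epsilon\sup|\nabla\phi_n| .
$$

*Proof.* Let $u$ be the uncontrolled state and $\mathbf e_1$ the first basis vector. Put
$$
\eta=-\epsilon\operatorname{sign}(\Theta^1)\,\mathbf e_1,\qquad y=K*\eta,\qquad \gamma=\eta+f(\cdot,u)-f(\cdot,u+y).
$$
We have $L|y|\le\epsilon e^{\lambda T}$, and hence $|\gamma|\le\epsilon/\epsilon_0\le1$. The state driven by $W$ and $\gamma$ is exactly $u+y$. Taylor's formula gives
$$
\mathbb J_n(\gamma)-c_n\le\mathbb E\int_0^T\nabla\ell(s,u(s))\cdot y(s)\,ds+C\epsilon^2+C\epsilon\sup|\nabla\phi| .
$$
By Fubini's theorem and adaptedness of $\eta$, the first term equals $-\epsilon\int_0^T\mathbb E|\Theta^1(t)|\,dt$. ∎

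**Theorem 7.2.** Assume Hypotheses 2.1 and 2.2 and (7.1). Suppose that $\ell_n$ is $C^2$ in $x$, with $|\nabla^2\ell_n|\le L$ and $\partial_1^2\ell_n\ge1/L$. Then
$$
c_n-V_n\ge c\,\Lambda(a_n)-C .
$$
The constants depend only on $d,T,L$ and the sequence of kernels.

*Proof.* Fix $t\in[T/3,2T/3]$. By Lemma 7.1 it suffices to show that $\mathbb E|\Theta^1(t)|\ge c\Lambda_n-C$. For $0<\tau<t$, put
$$
g_1(\tau)=\int_0^{T-t}K(s)K(s+\tau)\,ds,\qquad g_2(\tau)=\int_0^{T-t}K(s)M(s+\tau)\,ds .
$$
Let $D^1$ be the derivative with respect to $W^1$. The chain rule and (4.3) give
$$
D^1_{t-\tau}\Theta^1(t)\ge L^{-1}g_1(\tau)-Lg_2(\tau).\tag{7.2}
$$

*First step: $g_1$ dominates.* Norms of $g_1,g_2$ are taken in $L^2(0,t)$. If $\tau\ge t$ or $s\ge T-t$, then $K_n(s+\tau)\le K_n(T/3)\le C$. Hence
$$\Gamma_n(\tau)\le g_1(\tau)\mathbf 1_{\{\tau<t\}}+Ce^{-\lambda\tau},$$
and Lemma 3.1 gives $\|g_1\|\ge c\Lambda_n-C$.

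By Plancherel's theorem, (3.1) and (3.2), for every $S>1$,
$$
\|g_2\|^2\le C\int_{\mathbb R}|\hat K_n\hat M_n|^2(\lambda+i\xi)\,d\xi\le C\int_1^\infty k_n^6\le C\big(Sk(1)^6+k(S)^2\Lambda_n^2\big).
$$
Since $k(S)\to0$, we can fix $S$ so large that
$$
L^{-1}\|g_1\|-L\|g_2\|\ge c\Lambda_n-C.\tag{7.3}
$$

*Second step: integration by parts.* Put
$$e=g_1(t-\cdot)/\|g_1\|,\qquad N=\int_0^te\,dW^1,\qquad \varphi(x)=(1+x^2)^{-1/2}.$$
Then $e\ge0$, $N$ is standard Gaussian, and $|x\varphi(x)-\varphi'(x)|\le2$. Duality with the Skorohod integral gives
$$
2\,\mathbb E|\Theta^1(t)|\ge\mathbb E\big[\Theta^1(t)\big(N\varphi(N)-\varphi'(N)\big)\big]=\mathbb E\Big[\varphi(N)\int_0^te(t')D^1_{t'}\Theta^1(t)\,dt'\Big].
$$
By (7.2), the inner integral is at least $L^{-1}\|g_1\|-L\|g_2\|$. Since $\varphi>0$, (7.3) completes the proof. ∎

**Corollary 7.3.** Under Hypothesis 2.1, the following are equivalent.

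1. $\int_1^\infty(s\hat a(s))^{-4}ds<\infty$.
2. The sequence $V_n-c_n$ is bounded for all data satisfying Hypotheses 2.2 and 2.3.
3. It is bounded for the single problem (7.1) with $f=0$, $\phi=0$ and $\ell=|x|^2$.

*Proof.* Combine Theorems 5.2 and 7.2 with $\Lambda_n\to\Lambda(a)$. ∎

For $0<\alpha\le1/2$, consider the kernels
$$
a(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad a_n(t)=a(t)+n^{\alpha-3/4}\frac{t^{-3/4}}{\Gamma(1/4)} .\tag{7.4}
$$
Then $k_n(s)=(s^\alpha+n^{\alpha-3/4}s^{3/4})^{-1}$, so that
$$
\Lambda_n^2\asymp\int_1^ns^{-4\alpha}ds+n^{1-4\alpha}.
$$
This gives the table in the introduction.

The divergence in Theorem 7.2 comes from convexity, so one might hope to cure it by also removing the averaged quadratic part of the cost. Our last example has no such part.

**Proposition 7.4.** Take $d=1$, the kernels (7.4), and the problem (7.1) with $f=0$, $\phi=0$ and
$$
\ell_n(x)=x|x|-2\sqrt{2/\pi}\;\sigma_nx .
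$$
Hypotheses 2.2, 2.3 and 2.5 hold, with $b_0=b_1=q_0=q_1=p=0$. If $1/4<\alpha\le1/2$, then $c_n-V_n\to0$. If $0<\alpha\le1/4$, then for all large $n$,
$$c_n-V_n\ge c\,n^{1/2-2\alpha}.$$

*Proof.* The derivative $\ell_n'(x)=2|x|-2\sqrt{2/\pi}\,\sigma_n$ is even, $2$-Lipschitz and has zero Gaussian average. This verifies the hypotheses. For $\alpha>1/4$, equations (5.4) and (5.8) give $\bar P=0$ and $\bar Y=0$, and Theorem 5.3 applies.

Let $\alpha\le1/4$ and $t\in[1/n,T-1/n]$. Put
$$N=\sqrt n\,\big(W(t)-W(t-1/n)\big),\qquad \varphi(x)=2^{-1/2}-e^{-x^2/2}.$$
Then $|\varphi|\le1$ and $\mathbb E\varphi(N)=0$. Let $\varrho(s)=\mathbb E[X_n(s)N]$. Under the probability $\sqrt2e^{-N^2/2}d\mathbb P$, the variable $X_n(s)$ is centered Gaussian with variance $\sigma_n(s)^2-\varrho(s)^2/2$. Therefore
$$
\mathbb E\big[\varphi(N)|X_n(s)|\big]=\frac{\sigma_n(s)-\sqrt{\sigma_n(s)^2-\varrho(s)^2/2}}{\sqrt\pi}\ge\frac{\varrho(s)^2}{4\sqrt\pi\,\sigma_n}.
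$$
For $t<s<t+1/n$ we have $\varrho(s)\ge n^{-1/2}K_n(2/n)$. Since $u_n=X_n$ and $N$ is $\mathcal F_t$-measurable,
$$
\mathbb E|\Theta_n(t)|\ge\mathbb E[\varphi(N)\Theta_n(t)]\ge\frac{c}{\sigma_n}\int_t^TK_n(s-t)\varrho(s)^2ds\ge\frac{c\,K_n(2/n)^3}{n^2\sigma_n}.
$$
The formula for $k_n$ gives $K_n(t)=n^{1-\alpha}K_1(nt)$, and (3.1) gives $\sigma_n\le Cn^{1/2-\alpha}$. Thus $\mathbb E|\Theta_n(t)|\ge c\,n^{1/2-2\alpha}$.

Lemma 7.1 now yields $c_n-V_n\ge c\,\epsilon\,n^{1/2-2\alpha}-C\epsilon^2$. Since $n^{1/2-2\alpha}\ge1$, a sufficiently small fixed $\epsilon$ gives the claim. ∎
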